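# The Price of a Safe Teacher: Training Cost versus Policy Quality in Imitation of a Planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that supervises a learning robot can also keep it out of trouble during training, but the robot then sees little of the states to which its own mistakes lead. We ask how good a policy can be learned when training may cost at most $B$ more than letting the planner fly, and we determine the minimax answer. Let $T$ be the horizon, $K$ the number of candidate policies, $\epsilon$ the approximation error, and $\delta$ the cost of recovering from one mistake. As the budget shrinks, the optimal excess cost of the learned policy grows as $\epsilon\exp((1+o(1))\,\delta T\ln K/B)$, until recoverability stops helping. In this range, it is optimal to hand control to the planner at a geometric time. For smaller budgets, the KL-regularized teacher of PLATO, with a suitable learner, is optimal up to a constant factor. The lower bound holds for every training algorithm, even with known dynamics and unlimited flights. In particular, cutting the cost of on-policy training by a factor $\ln T$ turns DAgger's linear dependence on the horizon into the quadratic dependence of behavior cloning, and every exponent in between occurs.

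## I. Introduction

Imitating a model-predictive controller is an attractive way to obtain a policy that acts on raw sensor readings. During training the planner sees the true state, can score every action, and can take the controls at any moment. PLATO, due to Kahn, Zhang, Levine and Abbeel [1], exploits this last ability. Its teacher stays close to the learner in KL divergence while steering away from costly actions. The aim is to obtain the guarantee of DAgger [2] without DAgger's crashes.

However, although the experiments in [1] report both training crashes and final performance, the theorem covers only the second. Its proof takes the per-step divergence to be $O(1/T^2)$. By the chain rule and Pinsker's inequality, the flights of such a teacher are within total variation $O(T^{-1/2})$ of the learner's, so the two have nearly the same crash probability. This suggests a question: *for a given total cost of training, how good a policy can the best possible teacher produce?*

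We answer this question. Let $R$ bound the cost of one flight, and put
$$\rho=\frac{\delta T\ln K}{B}.$$
The numerator is the order of the cost that on-policy training with exponential weights may incur before it converges, so $\rho$ is the factor by which we try to economize. With unlimited flights there are three regimes, each capped at $R$.

| Budget | Optimal excess cost of the learned policy | Attained by |
|---|---|---|
| $\rho\le1$ | $\Theta(\epsilon)$ | geometric handover |
| $1\ll\rho\le\ln(R/\delta)$ | $\epsilon\,e^{(1+o(1))\rho}$ | geometric handover |
| $\rho\ge\max\{1,2\ln(R/\delta)\}$ | $\Theta(\epsilon\rho R/\delta)$ | PLATO's teacher |

The exponential has a simple cause. To see what follows $M$ mistakes, the teacher must pay for $M$ mistakes, which it can do only about $B/(\delta M)$ times. The learner's error rate in those situations is therefore about $M\delta\ln K/B$ per step. At test time, mistakes then multiply at rate $\rho/T$ for $T$ steps. We prove that this effect can be forced against every algorithm and that nothing worse can be forced. Our theorem also covers any limit on the number of flights.

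## II. Related Work

The classical analyses give excess cost $O(T^2\epsilon_0)$ for behavior cloning [3] and $O(\delta T\epsilon_0)$ for DAgger [2], where $\epsilon_0$ is the per-step error. AggreVaTe [4] uses the expert's cost-to-go as the loss, and Sun et al. [5] bound its cumulative regret.

Later work finds sharp rates in the number of demonstrations or labels. When a deterministic expert belongs to the policy class, Foster, Block and Misra [6] show that cloning $N$ flights achieves $O(R\ln K/N)$. In that case training needs no excess cost. Li and Zhang [7] obtain $O(\delta T\ln K/N)$ with one interactive label per flight. For experts outside the class, Spencer et al. [8], Viano et al. [9] and Zhang et al. [10] give reasons why interaction is needed. These results do not determine how much that interaction must cost.

A second line of work makes interaction safer, by gating the learner [11], intervening on advantages [12], or tilting the learner inside a KL trust region [1], [13]. We know of no earlier lower bound relating the training cost of all such teachers to the final policy.

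Trade-offs between cumulative and final regret are known for bandits [14], [15], where one pays to try an action. Here all actions are scored for free, and one pays only to reach a state. Simchowitz, Pfrommer and Jadbabaie [16] prove exponential compounding in offline imitation with continuous actions. Our mechanism is different, since it operates with full interaction and bounded recovery cost.

## III. Preliminaries and Overview

A *flight* has $T$ steps, with states $x_t$ (which include $t$), actions $u_t$ and known Markov dynamics. Costs $c(x_t,u_t)$ are known and nonnegative, and they sum to at most $R$ on every flight. The planner is an optimal policy $\pi^*$, with advantage $A=Q^*-V^*\in[0,\delta]$. We take $\delta\le R\le\delta T$.

An unknown *sensor* produces observations $o_t$ from the flight so far. It starts afresh on each flight and may have internal memory. Section V-C shows that memory does not affect the result. A *pilot* is any causal rule for choosing actions, possibly using the states. By the Bellman equation, conditionally on any history that includes $x_t$,
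$$\mathbb E\sum_{t'\ge t}A(x_{t'},u_{t'})=\mathbb E\sum_{t'\ge t}c(x_{t'},u_{t'})-V^*(x_t)\le R.\tag{1}$$
Hence the excess cost of a pilot $\sigma$ over the planner is $\operatorname{Reg}(\sigma)=\mathbb E_\sigma\sum_tA(x_t,u_t)$.

We are given a class $\Pi$ of at most $K$ policies $\pi(u\mid o)$, where $K\ge2$. Write $A_t(\pi)=\mathbb E_{u\sim\pi(\cdot\mid o_t)}A(x_t,u)$. We assume that some unknown $\bar\pi\in\Pi$ satisfies
$$\mathbb E_\sigma\sum_tA_t(\bar\pi)\le\epsilon\quad\text{for every pilot }\sigma.\tag{2}$$
This is a cost-sensitive form of the bounded-error assumptions in [1], [2], [4]. The planner itself need not be imitable from observations.

A *trainer* knows the parameters and $\Pi$, but not the sensor. It flies at most $N$ flights, choosing actions from all the states and observations seen so far. It then outputs a test policy $\hat\pi$. This policy sees only observations, but it may randomize, use memory and lie outside $\Pi$. The trainer's *bill* is the expected sum of $A(x_t,u_t)$ over all training steps. If the only cost is a unit charge for crashing, the bill is the expected number of crashes beyond those the planner would have had.

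Let $r^*$ be the infimum, over trainers with bill at most $B>0$ on every instance, of the worst-case value of $\mathbb E\operatorname{Reg}(\hat\pi)$. Define
$$D=T\ln K,\qquad\rho=\frac{\delta D}{B},\qquad\frac1n=\frac1N+\frac\epsilon B,$$
$$\Phi(a)=\min\Big\{R,\ \epsilon+\frac Dn\min\{\delta e^{a\rho},R\}\Big\}.$$
We will show that $r^*$ lies between constant multiples of $\Phi(1-\gamma)$ and $\Phi(1+\gamma)$, for any fixed $\gamma\in(0,1)$. So the budget has two effects. It limits the useful number of flights to about $B/\epsilon$, and it inflates the recovery cost from $\delta$ to about $\min\{\delta e^\rho,R\}$.

## IV. Policy Learning under a Training Budget

### A. Algorithm Description

For a distribution $w$ on $\Pi$, let $\pi_w(u\mid o)=\sum_\pi w(\pi)\pi(u\mid o)$. Both of our methods have the following form.

> **Algorithm 1**
> 1. Let $w_1$ be uniform on $\Pi$.
> 2. For $i=1,\dots,N'$, fly once with a teacher built from $\pi_{w_i}$, and update $w_i$ to $w_{i+1}$.
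> 3. Output $\pi_{w_I}$, where $I$ is uniform on $\{1,\dots,N'\}$.

**Geometric handover.** Fix $s,\eta>0$. Before each flight, draw an integer $\tau\ge1$ with $\Pr(\tau>t)=e^{-st}$. The learner $\pi_{w_i}$ flies the steps $t<\tau$, and the planner flies the rest. Put $\ell_i(\pi)=A_\tau(\pi)/\delta$ if $\tau\le T$, and $\ell_i=0$ otherwise. The update is
$$w_{i+1}(\pi)\propto w_i(\pi)e^{-\eta\ell_i(\pi)}.$$

**Tilted teacher.** Fix $\lambda>0$. At each step, the teacher chooses the action distribution that minimizes expected $Q^*(x_t,u)$ plus $\lambda$ times the KL divergence to $\pi_{w_i}(\cdot\mid o_t)$. This is PLATO's objective, solved exactly. The minimizer is
$$\pi_\lambda(u)=\frac{\pi_{w_i}(u\mid o_t)\,e^{-A(x_t,u)/\lambda}}{Z_t},$$
where $Z_t=\sum_\pi w_i(\pi)z_t(\pi)$ and $z_t(\pi)=\mathbb E_{u\sim\pi(\cdot\mid o_t)}e^{-A(x_t,u)/\lambda}$. After the flight, the update is
$$w_{i+1}(\pi)=w_i(\pi)\cdot\frac1T\sum_{t=1}^T\frac{z_t(\pi)}{Z_t}.\tag{3}$$

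### B. Relationship to previous work

The ingredients of these algorithms have precedents. Geometric stopping is the standard way to sample a discounted state distribution [17], and AggreVaTe hands over at a uniform time. Mixing policies at each step, with exponential weights and one labeled state per flight, follows [7]. The tilted teacher is from [1]. Update (3) is the EM step for mixture weights, which is also Cover's portfolio iteration [18]. Like coaching [19], it favors good actions that the learner already finds likely.

Our contribution is to tie $s$ and $\lambda$ to the budget and to prove that the resulting guarantees cannot be improved.

## V. Theoretical Analysis

We first bound the bill and the final excess cost of each teacher. We then construct the hard instances and combine the results.

### A. Guarantees for the two teachers

We use the Hedge inequality [20]. For losses in $[0,1]$ and any $\bar\pi\in\Pi$, the exponential update satisfies
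$$(1-e^{-\eta})\sum_i\langle w_i,\ell_i\rangle\le\eta\sum_i\ell_i(\bar\pi)+\ln K.\tag{4}$$

**Lemma V.1.** *Geometric handover has bill at most*
$$\bar B=\frac{\eta N'\epsilon+\delta\ln K/s}{1-e^{-\eta}},$$
*and $\mathbb E\operatorname{Reg}(\hat\pi)\le e^{sT}\bar B/N'$.*

*Proof.* Condition on the earlier flights. Let $a_t$ be the expected advantage at step $t$ when $\pi_{w_i}$ flies without interruption. Since $\tau$ is drawn independently, the bill of flight $i$ is $G_i=\sum_te^{-st}a_t$. Also $\Pr(\tau=t)=(e^s-1)e^{-st}$. Together with (2), this gives
$$\mathbb E\langle w_i,\ell_i\rangle=(e^s-1)G_i/\delta,\qquad\mathbb E\,\ell_i(\bar\pi)\le(e^s-1)\epsilon/\delta.$$
Taking expectations in (4) and using $e^s-1\ge s$ yields $\sum_i\mathbb EG_i\le\bar B$. Finally, $\operatorname{Reg}(\pi_{w_i})=\sum_ta_t\le e^{sT}G_i$. Average over $i$. ∎

**Lemma V.2.** *The tilted teacher has bill at most $\bar B=N'\epsilon+\lambda D$, and $\mathbb E\operatorname{Reg}(\hat\pi)\le(1+R/\lambda)\bar B/N'$.*

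*Proof.* Let $f_t=-\lambda\ln Z_t$. Then
$$f_t=\mathbb E_{u\sim\pi_\lambda}A(x_t,u)+\lambda D_{\rm KL}(\pi_\lambda\|\pi_{w_i}),$$
so $f_t$ bounds the teacher's expected advantage at step $t$. Applying Jensen's inequality to (3), and then to $z_t$, gives
$$\ln\frac{w_{i+1}(\bar\pi)}{w_i(\bar\pi)}\ge\frac1T\sum_t\ln\frac{z_t(\bar\pi)}{Z_t}\ge\frac1{\lambda T}\sum_t\big(f_t-A_t(\bar\pi)\big).$$
The left side sums over flights to at most $\ln K$. By (2), the expected sum of $f_t$ over all training steps is at most $\bar B$. This bounds the bill.

The teacher can be implemented by rejection sampling: propose $u\sim\pi_{w_i}$, accept with probability $e^{-A(x_t,u)/\lambda}$, and repeat until acceptance. Couple it with a learner that always takes the first proposal. The two flights agree until the first step $\tau$ at which a proposal is rejected. Therefore
$$\begin{aligned}\operatorname{Reg}(\pi_{w_i})&\le\operatorname{Reg}(\pi_\lambda)+R\Pr(\tau\le T)&&\text{(5a)}\\&\le\mathbb E_{\pi_\lambda}\sum_t\big(f_t+R(1-Z_t)\big)&&\text{(5b)}\\&\le(1+R/\lambda)\,\mathbb E_{\pi_\lambda}\sum_tf_t.&&\text{(5c)}\end{aligned}$$
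In (5a), the learner's advantages before $\tau$ equal the teacher's, and (1) bounds the rest. In (5b), the first proposal at step $t$ is rejected with probability $1-Z_t$. Line (5c) uses $1-Z_t\le-\ln Z_t$. Average over $i$. ∎

### B. A lower bound for every teacher

Fix $\gamma\in(0,1)$, and choose $\zeta\le\gamma/12$ with $1/\zeta$ a positive integer. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\gamma$. Let $T$ be large in terms of $\gamma$, let $K\ge T^{2/\zeta^2}$, and suppose $\epsilon\le R$. Set
$$m=T^{2/\zeta},\qquad d=\Big\lfloor\frac{\ln K}{\ln m}\Big\rfloor,\qquad\nu=\frac{\zeta\ln K}{N},\qquad\beta=\frac{(1-4\zeta)\ln K}{B}.$$
Then $d\ln m\ge(1-\zeta)\ln K$.

**Dynamics and costs.** There are $3m$ actions. Each flight draws a uniform *context* $k\in[d]$. Each step draws a fresh uniform set $S_t$ of $m$ actions and a uniform element $v_t\in S_t$. The state is $(t,k,S_t,v_t,c_{<t})$, where $c_{<t}$ is the cost paid so far in the flight.

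The action $v_t$ costs $0$, and the other actions in $S_t$ cost $\epsilon/T$. An action outside $S_t$ is a *mistake* and costs $\delta$. Costs are truncated so that their total never exceeds $R$. Thus $V^*=0$ and $A=c\le\delta$.

**Sensor.** The sensor has an unknown parameter $\theta\in[m]^d$. It keeps $m$ *slots*, each with a hidden mark. At the start of a flight, the marks are independent exponential variables of mean one. The *level* at step $t$ is
$$y_t=\nu+\beta c_{<t}.$$
A slot is *faulty* if its mark is at most $y_t$, except that the *protected* slot $\theta_k$ is never faulty. Let $F_t$ be the set of faulty slots.

The observation is $(t,k,\phi_t)$. Here $\phi_t$ is an injection from slots to actions, uniform among those with $\phi_t(j)\notin S_t$ exactly when $j\in F_t$. If $u_t=\phi_t(j)$, we say that slot $j$ is *played*, and its mark is redrawn independently before the next step. Redrawing ensures that repeating a slot is no safer than changing slots.

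**Policies.** For each $\theta'\in[m]^d$, the class contains the policy that plays slot $\theta'_k$. Thus $|\Pi|\le K$. The policy indexed by $\theta$ has advantage at most $\epsilon/T$ at every step, so (2) holds.

Given the past and the marks, $(S_t,\phi_t)$ is uniform over the pairs compatible with $F_t$. By symmetry of the actions, this has two consequences.

- **(P1)** The injection $\phi_t$ is uniform, independently of the past and the marks. The observations alone therefore reveal nothing about the marks or $\theta$.
- **(P2)** Given also $\phi_t$, each of the $2m$ actions outside its image is a mistake with probability $1-|F_t|/(2m)\ge1/2$.

The trainer sees $S_t$, so it does learn $F_t$. The next lemma shows that its budget does not buy enough of this information.

**Lemma V.3.** *Let a trainer have bill at most $B$ for every $\theta$, and draw $\theta$ uniformly. With probability at least $\zeta/2$, the test flight never plays the protected slot.*

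*Proof.* Let $y^*=(1-\zeta)\ln m$, and let $Y_k$ be the sum of $y_T$ over training flights in context $k$. Then
$$\mathbb E\sum_kY_k\le\nu N+\beta B=(1-3\zeta)\ln K<(1-\zeta)^3\ln K\le(1-\zeta)\,d\,y^*.\tag{6}$$
The test context $k$ is uniform and independent of training. Markov's inequality gives $\Pr(Y_k\le y^*)\ge\zeta$.

Now fix $k$ and all other coordinates of $\theta$. Let $P_j$ be the law of the experiment when $\theta_k=j$. Let $P_0$ be its law when no slot is protected in context $k$. We keep two running totals over training flights in context $k$:

- $Y$ is the sum of the most recent level in each such flight.
- $X_j$ is the sum of $y_t$ over steps at which slot $j$ was played.

Both are nondecreasing. Levels never decrease within a flight, so $\sum_jX_j\le TY$.

Given the trainer's record, the marks are independent under $P_0$, because the record constrains each one separately. Consider a slot $j$ that has not yet been faulty. If its mark is fresh, it remains nonfaulty at step $t$ with probability $e^{-y_t}$. Otherwise this probability is $e^{-(y_t-y_{t-1})}$. Under $P_j$ it remains nonfaulty surely, and all other conditional probabilities are unchanged. Multiplying these factors, the record through any training action satisfies
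$$\frac{dP_j}{dP_0}\le\exp(Y+X_j^-),\tag{7}$$
where $X_j^-$ is the value of $X_j$ just before that action.

Let $\mathcal E_j$ be the event that one of the following occurs:

1. After some training action, $Y\le y^*$ and $X_j>1$.
2. Training ends with $Y\le y^*$ and $X_j\le1$, and a test flight in context $k$ plays slot $j$.

In the first case, stop the record at the first such action. In the second, stop it at the end of training. In both cases the ratio (7) is at most $e^{y^*+1}$. By (P1), the law of the slots played at test time, given the output policy, does not depend on the sensor. Hence $P_j(\mathcal E_j)\le e^{y^*+1}P_0(\mathcal E_j)$.

On any outcome, at most $Ty^*$ slots fall under the first case and at most $T$ under the second. Therefore, for large $T$,
$$\frac1m\sum_jP_j(\mathcal E_j)\le\frac{e^{y^*+1}T(y^*+1)}m\le\frac{e(1+\ln m)}T\le\frac\zeta2.$$
If $Y_k\le y^*$ and the test flight plays $\theta_k$, then $\mathcal E_{\theta_k}$ occurs. Subtracting $\zeta/2$ from $\zeta$ proves the claim. ∎

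**Lemma V.4.** *Condition on $\theta$, the training record, the test observations and the test policy's randomness. These fix the test actions. If they avoid the protected slot, the conditional expected cost of the test flight is $\gtrsim\Phi(1-\gamma)$.*

*Proof.* By (P1), we may generate the observations and actions first, and the marks and costs afterwards.

If $u_t$ plays a slot, let $\xi_t$ be that slot's current mark. A played mark is always redrawn, so different steps use different variables. If $u_t$ plays no slot, (P2) lets us decide whether it is a mistake using a fresh exponential variable $\xi_t$, in such a way that $\xi_t\le\ln2$ implies a mistake. Thus the $\xi_t$ are independent exponentials of mean one, and
$$\xi_t\le\min\{y_t,\ln2\}\quad\Longrightarrow\quad\text{step }t\text{ is a mistake}.\tag{8}$$

When $u_t\in S_t$, an independent coin of bias $1/m$ decides whether $u_t=v_t$. With probability at least $1-T/m\ge1/2$, all $T$ coins fail. Condition on this event. Every step now costs at least $\epsilon/T$ before truncation, so the flight costs at least $\epsilon$.

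Put $t_0=\lceil\zeta T\rceil$ and
$$q=\nu+\beta\zeta\epsilon\ge\frac{\zeta\ln K}{2n},\qquad b=\beta\delta=\frac{(1-4\zeta)\rho}T.$$
Start a counter $M$ at zero. At each step $t>t_0$, increase it by one if $\xi_t\le\min\{q+bM,\ln2\}$. Until the cost reaches $R$, induction using (8) shows that $y_t\ge q+bM$ and that every increment is a mistake. So the flight costs at least $\min\{R,\delta M\}$ for the final value of $M$. We bound this value in two stages.

*The first mistakes.* During steps $t_0+1,\dots,2t_0$, the counter dominates a binomial variable with $t_0$ trials and success probability $\min\{1,q\}/2$. Its mean $\mu$ satisfies $\mu\gtrsim\min\{T,D/n\}$. Let $M_0=\max\{1,\lfloor\mu\rfloor\}$. The counter reaches $M_0$ with probability at least $\min\{1,\mu\}/2$. For $\mu<1$, this follows from $1-e^{-\mu}\ge\mu/2$. For $\mu\ge1$, it follows because a binomial variable is at least the floor of its mean with probability at least $1/2$ [21].

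*The cascade.* Since $1/(1-e^{-y})\le1+1/y$, the mean waiting time at a value $M\ge1$ is at most $2+1/(bM)$. Let
$$L=\min\{M_0e^{(1-8\zeta)bT-1},\ \zeta T\}.$$
If $L\le M_0$, the counter has already reached $L$. Otherwise, with the process continued indefinitely, the mean additional time to reach $L$ is at most
$$\sum_{M_0\le M<L}\Big(2+\frac1{bM}\Big)\le2L+\frac{1+\ln(L/M_0)}b\le(1-6\zeta)T.$$
At least $T-2t_0\ge(1-3\zeta)T$ steps remain. By Markov's inequality, the counter reaches $L$ in time with conditional probability at least $3\zeta$.

Combining the stages, the expected cost is at least
$$\begin{aligned}\tfrac{3\zeta}4\min\{1,\mu\}\min\{R,\delta L\}&\gtrsim\min\{1,\mu\}\min\big\{R,\ \max\{1,\mu\}\,\delta e^{(1-\gamma)\rho}\big\}&&\text{(9a)}\\&=\min\big\{R,\ \mu\min\{\delta e^{(1-\gamma)\rho},R\}\big\}&&\text{(9b)}\\&\gtrsim\min\big\{R,\ \tfrac Dn\min\{\delta e^{(1-\gamma)\rho},R\}\big\}.&&\text{(9c)}\end{aligned}$$
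Line (9a) uses $M_0\ge\max\{1,\mu\}/2$, $\delta T\ge R$ and $(1-8\zeta)(1-4\zeta)\ge1-\gamma$. Line (9b) uses $\min\{1,\mu\}\max\{1,\mu\}=\mu$. Line (9c) uses the bound on $\mu$ and again $\delta T\ge R$. The expected cost is also at least $\epsilon/2$, which completes the proof. ∎

### C. The optimal trade-off

**Theorem V.5.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For all $T\ge C_\gamma$, $K\ge T^{C_\gamma}$, $0<\delta\le R\le\delta T$, $\epsilon\ge0$, $B>0$ and $N\ge1$,*
$$C_\gamma^{-1}\,\Phi(1-\gamma)\ \le\ r^*\ \le\ C_\gamma\,\Phi(1+\gamma).$$
*The upper bound holds for all $T\ge1$ and $K\ge2$.*

*Proof.* For $\epsilon\le R$, the lower bound follows from Lemmas V.3 and V.4. For $\epsilon>R$, use the instances with approximation error $R$, which give $r^*\gtrsim R$.

For the upper bound, define $\eta$ by $1-e^{-\eta}=(1+\gamma/2)/(1+\gamma)$, and put
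$$\kappa=\frac{\gamma}{2\eta(1+\gamma)}\le\frac14,\qquad N'=\lfloor\kappa n\rfloor.$$
Every policy has excess cost at most $R$. If $N'=0$, then $\Phi(1+\gamma)\gtrsim\min\{R,\delta D\}\gtrsim R$, so no training is needed. Otherwise $n\lesssim N'\le N$ and $N'\epsilon\le\kappa B$.

Run geometric handover with $sT=\max\{1,(1+\gamma)\rho\}$. Then
$$\eta N'\epsilon\le\frac{\gamma B}{2(1+\gamma)},\qquad\frac{\delta\ln K}s\le\frac B{1+\gamma}.$$
By Lemma V.1, the bill is at most $B$ and
$$\mathbb E\operatorname{Reg}(\hat\pi)\lesssim e^{sT}(\epsilon+\delta D/n).$$
If $\rho\le1$, then $e^{sT}\le e^2$, and we are done. If $\rho>1$, then $\epsilon\le B/n\le\delta D/n$, so the bound is $\lesssim(D/n)\,\delta e^{(1+\gamma)\rho}$.

When $\rho>1$, we may instead run the tilted teacher with $\lambda=B/(2D)$. By Lemma V.2, the bill is at most $B$ and
$$\mathbb E\operatorname{Reg}(\hat\pi)\le(B+2RD)/N'\lesssim RD/n.$$
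Choosing the teacher with the better bound proves the theorem. ∎

The lower bound also holds when $o_t$ must be a deterministic function of $x_t$. Append to the state the flight's past states and actions, together with a seed drawn uniformly from $[\Omega]$ for each flight. Let the sensor read all its randomness from an unknown table indexed by the seed, and fill the table with independent random tapes. Unless two flights share a seed, the experiment is the one analyzed above. A shared seed has probability at most $(N+1)^2/\Omega$, which changes the bill and the excess cost by amounts that vanish as $\Omega\to\infty$. The strict inequality in (6) absorbs the change in the bill.

## VI. Consequences

Let $N\to\infty$, so that only the budget matters, and assume $\epsilon>0$. Then
$$\Phi(a)=\min\big\{R,\ \epsilon+\epsilon\rho\min\{e^{a\rho},R/\delta\}\big\}.$$
We assume the size conditions of Theorem V.5. In statements containing $o(1)$, we take $T\to\infty$ and $\ln K/\ln T\to\infty$, so that $\gamma$ can be arbitrarily small.

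**The cost of DAgger's guarantee.** We always have $r^*\gtrsim\min\{R,\epsilon\rho\}$. When $\epsilon\ll R$, excess cost $O(\epsilon)$ therefore requires $B=\Omega(\delta T\ln K)$, and a budget of this order suffices. In the worst case, no teacher retains the on-policy guarantee while saving more than a constant factor of the on-policy bill.

**The exponential law.** If $\epsilon\le\delta$ and $\rho\to\infty$ with $\rho\le\ln(R/\delta)$, then
$$r^*=\epsilon\exp\Big((1+o(1))\frac{\delta T\ln K}{B}\Big).$$

**From linear to quadratic.** Take the normalization of [1], with $R=T$ and $\delta=1$. Let the per-step error be $\epsilon_0=\epsilon/T\le1/T$. For any fixed $\alpha>0$,
$$B=\frac{T\ln K}{\alpha\ln T}\quad\Longrightarrow\quad r^*=\epsilon_0\,T^{\,1+\min\{\alpha,1\}+o(1)}.$$
The whole passage from DAgger's exponent to that of behavior cloning takes place within a logarithmic range of budgets.

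**Optimality of PLATO's teacher.** If $\rho\ge\max\{1,2\ln(R/\delta)\}$, taking $\gamma=1/2$ gives
$$r^*=\Theta\big(\min\{R,\ \epsilon RT\ln K/B\}\big).$$
The tilted teacher attains this with $\lambda=B/(2T\ln K)$. When one mistake can be fatal, so that $\delta=R$, it is optimal for every budget $B\le RT\ln K$. Below the cap $R$, halving the training cost then doubles the best achievable excess cost, up to constants.

## VII. Discussion

We determined how the total cost of training limits the policy that can be learned from a planner, including the leading constant in the exponent. The answer separates the two claims made for adaptive teachers. Safety has a price, since in the worst case no teacher keeps DAgger's guarantee at a much smaller training cost. For small budgets, however, PLATO's teacher pays the lowest possible price, up to a constant factor.

The results have limits. They assume an exact planner, independent flights and a budget that holds in expectation. The algorithms keep one weight per policy, so they are statistical results and not efficient methods for neural networks. The lower bound is a worst-case statement, and it uses a number of actions polynomial in $T$. We have not determined the trade-off for a fixed number of actions, or for training along a single trajectory without resets.
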